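# Frequency-independent switching bounds for time-optimal control of damped single-input systems on states reachable from rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-optimal motion primitives for a machine with one oscillatory mode have been calculated in earlier work. The bound given there on the number of switchings grows with the length of the motion, because Feldbaum's theorem on $n$ intervals fails for complex poles. This paper shows that damping restores a bound of Feldbaum's type on the states that the actuator can produce. The systems considered are linear and controllable, of order $n$, with one bounded input and no state constraints. Their nonzero poles have damping ratio at least $\zeta>0$. From every state reachable from rest, the time-optimal control to any rest state switches at most $Cn\zeta^{-1}\log^2(2/\zeta)$ times, where $C$ is an absolute constant. Neither the frequencies nor the distance enter the bound. For $n\ge2$ and $\zeta\le1/10$, examples starting from a moving state require at least $n/(30\zeta)$ switchings, so the bound is sharp up to the logarithmic factor. Above a critical damping ratio $\zeta_c(n)<1$, which is shown to exist but is not computed, Feldbaum's bound $n-1$ holds on the same states. Finally, time-optimal jerk segments for any number of distinct underdamped modes are shown to begin and end with positive jerk.

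**Note to Practitioners.** A motion planner has to reserve memory and computing time for a profile before the profile is known. Existing estimates of the number of switchings grow with the stroke and with the highest frequency in the model. For a single damped axis with only an input limit, neither dependence is necessary. The number of modes and the smallest damping ratio suffice, also when a motion is replanned before it has finished. The constant is not optimised, so the result is a scaling law and not yet a design value.

**Index Terms:** Time-optimal control, motion planning, bang-bang control, flexible structures

## I. Introduction

Fast positioning machines have to end each motion without residual oscillation. For a linear model with a bounded input, the fastest such motion is bang-bang. It is described by a list of switching times, and the length of this list governs the effort of calculating and storing it.

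For real poles, Feldbaum's theorem [1] limits the list to $n-1$ entries, whatever the time constants and the distance. For complex poles no bound holds for all initial states, even with damping, since a sufficiently large oscillation takes arbitrarily many periods to remove. However, the actuator of a damped machine cannot excite arbitrarily large oscillations. This raises the question of what remains of Feldbaum's theorem on the states that occur in operation.

### A. Related work

Auer and Woittennek [2] calculate time-optimal transitions between two acceleration levels, called jerk segments, for one oscillatory mode. They bound the number of switchings through the duration of a shaped transition. They find numerically that one section of negative jerk is optimal above a critical damping, and they assume without proof that the jerk is positive at both ends. Systems with several modes are left open. For a rigid body with one undamped mode, rest-to-rest motions have at most three switchings and are known analytically; see Keppler [3] and the references there.

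General bounds depend on the duration $T$ and on the largest imaginary part $\omega_{\max}$ of a pole. Hájek [4] gives $(n-1)\lceil\omega_{\max}T/\pi\rceil$, and Qin, Wang and Yu [5] prove a corresponding local bound for several inputs. The zero estimates of Tijdeman [6] and Voorhoeve [7] are additive in the order and in the product of spectral size and duration. Dalin, Ovseevich and Margaliot [8], [9] show that, under nondegeneracy conditions, the number of zeros of a switching function grows linearly in $T$ when a complex mode dominates. The computation of switching times for complex poles is treated in [10].

For a fixed asymptotically stable system, the states reachable from rest form a bounded set, so [4] gives a finite bound on that set. This bound grows with the ratio of the highest frequency to the smallest decay rate. If the system contains an integrator, it also grows with the distance.

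### B. Contribution of this paper

Consider a controllable single-input system of order $n$ without state constraints, whose nonzero poles have damping ratio at least $\zeta>0$. Let $N$ be the number of switchings of the time-optimal control from a state reachable from rest to a rest state. The main contribution is the bound

$$N\le C\,\frac n\zeta\,\log^2\frac2\zeta$$

with an absolute constant $C$ (Theorem 1). It is complemented by three results.

- There is $\zeta_c(n)<1$ such that $N\le n-1$ whenever $\zeta\ge\zeta_c(n)$, for arbitrary frequencies (Theorem 2).
- For $n\ge2$ and $\zeta\le 1/10$ there are examples with $N\ge n/(30\zeta)$ (Theorem 3).
- Jerk segments for any number of distinct underdamped modes begin and end with positive jerk. For one mode this is the assumption made in [2] (Theorem 4).

### C. Organisation of paper

Section II fixes the model and the notation, and Section III outlines the method. The switching bounds are derived in Section IV and applied to jerk segments in Section V. Sections VI and VII discuss limitations and open questions. Elementary estimates are collected in the appendices.

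## II. Model and mathematical background

The system is

$$\dot x=Ax+bu,\qquad x\in\mathbb R^n,\qquad |u|\le1,\tag{1}$$

with $(A,b)$ real and controllable. For some $0<\zeta\le1$, all eigenvalues of $A$ lie in the sector

$$\Sigma_\zeta=\{z\in\mathbb C:\operatorname{Re}z\le-\zeta|z|\}.\tag{2}$$

Integrators, stable real poles and repeated poles are allowed.

A *rest state* is a state $x_e$ with $Ax_e=0$. For $M\ge1$, let $\mathcal R_M$ be the set of states reachable in finite time from some rest state by an input with $|u|\le M$. The set $\mathcal R_1$ contains all rest states and all states that arise from them in operation. Every state belongs to some $\mathcal R_M$. The target is always a rest state, and a translation moves it to the origin.

Two standard facts are used.

1. If $(A,b)$ is controllable and no eigenvalue has positive real part, a time-optimal control to the origin exists from every state and is unique [11, Ch. 2]. If its duration is $T>0$, then for some $c\in\mathbb R^n$
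$$u(T-s)=\operatorname{sgn}\varphi(s),\qquad \varphi(s)=c^\top e^{As}b\not\equiv0.\tag{3}$$
2. A nonzero solution of a homogeneous linear differential equation of order $d$ with constant coefficients and real characteristic roots has at most $d-1$ real zeros. This follows from Rolle's theorem.

Zeros and poles are always counted with multiplicity. By (3), $N$ is at most the number of zeros of $\varphi$ in $(0,T]$.

Let $G(z)=c^\top(zI-A)^{-1}b$ be the Laplace transform of $\varphi$, written in lowest terms. It has at most $n$ poles and at most $n-1$ zeros. Let $\mathcal P$ be the list of its nonzero zeros and poles, and set

$$\mu(r,p)=\min\{r/|p|,\ |p|/r\}.$$

The letter $C$ denotes positive absolute constants that may change from line to line. By Appendix A, for every $X>0$ there is $r\in(X,2X)$ with

$$\prod_{p\in\mathcal P}\bigl(1-\mu(r,p)\bigr)\ge\exp\Bigl(-C\sum_{p\in\mathcal P}\mu(X,p)\Bigr).\tag{4}$$

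Such a radius is called *clear for $X$*. Finally, for a function $F$ continuous on the circle $|z|=\rho$, let

$$d_\rho(F)=\inf_h\max_{|z|=\rho}|F(z)-h(z)|,\tag{5}$$

where $h$ ranges over the functions holomorphic in a neighbourhood of $|z|\le\rho$.

## III. Method explained: balancing fast and slow modes

The input that produced the initial state, followed by the optimal input, leaves all damped modes at rest. Suppose that the fast modes dominated $\varphi$ for many of their time constants. By (3), the optimal input would then drive them more strongly than the earlier input could offset. This gives an inequality between the fast and the slow part of $\varphi$, which is the only property of the control problem used in the upper bounds.

Time is then divided into dyadic intervals. On each interval a suitable derivative of $\varphi$ is examined. Its number of zeros is bounded by a weighted count of the points of $\mathcal P$ near the corresponding frequency. Rolle's theorem joins the intervals at a total cost of $n-1$.

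The analytic tools have classical models. The choice of derivative resembles the central index of Wiman–Valiron theory [12]. Cancelling poles by a polynomial and then estimating Taylor coefficients is in the tradition of Turán [13] and Tijdeman [6]. Inequality (4) is a simple minimum modulus estimate.

## IV. Bounding the number of switchings

### A. Optimality conditions

Let the initial state belong to $\mathcal R_M$, and let $\rho>0$ not be the modulus of a pole of $G$. Write $\varphi=\varphi_\rho+v_\rho$, where the two terms collect the residues of $G(z)e^{sz}$ in $|z|<\rho$ and in $|z|>\rho$. Then $v_\rho(s)=c^\top\Pi e^{As}b$, where $\Pi$ is the spectral projection for the eigenvalues of modulus greater than $\rho$.

Concatenate the input leading from a rest state $x_e$ to the initial state with the optimal input. Read the result backwards from the final time and extend it by zero. This gives $\tilde u$ on $(0,\infty)$ with $|\tilde u|\le M$, with $\tilde u=\operatorname{sgn}\varphi$ on $(0,T)$, and with

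$$x_e+\int_0^\infty e^{As}b\,\tilde u(s)\,ds=0.$$

Since $\Pi x_e=0$, it follows that $\int_0^\infty v_\rho\tilde u=0$. On $(0,T)$,

$$v_\rho\tilde u\ge|\varphi|-|\varphi_\rho|\ge|v_\rho|-2|\varphi_\rho|.$$

Hence, for $0<t\le T$,

$$\int_0^\infty|v_\rho|\le2\int_0^t|\varphi_\rho|+2M\int_t^\infty|v_\rho|.$$

Integrating $(G-h)e^{sz}$ over $|z|=\rho$ gives $|\varphi_\rho(s)|\le\rho\,d_\rho(G)e^{\rho s}$ for $s\ge0$. Thus $\int_0^t|\varphi_\rho|\le d_\rho(G)e^{\rho t}$. Moreover, the Laplace transform of $\varphi_\rho$ has modulus at most $d_\rho(G)$ at every real $\xi\ge2\rho$. Adding the transforms of $\varphi_\rho$ and $v_\rho$ proves the following.

**Lemma 1.** *If the initial state belongs to $\mathcal R_M$, then for every such $\rho$, every $0<t\le T$ and every real $\xi\ge2\rho$,*

$$|G(\xi)|\le3e^{\rho t}d_\rho(G)+2M\int_t^\infty|v_\rho(s)|\,ds.\tag{6}$$

A pair $(G,T)$ is called *balanced* if it satisfies (6) and $G$ is a nonzero, real, strictly proper rational function with at most $n$ poles, all in $\Sigma_\zeta$. This property is preserved when $G$ is multiplied by a nonzero real constant. It is also preserved by the change of time unit $\varphi(s)\mapsto\varphi(\tau s)$, which multiplies all zeros and poles by $\tau$ and divides $T$ by $\tau$.

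### B. Counting the zeros on a single time scale

Set $\Lambda=C_0M/\zeta$, where $C_0\ge32$ is a large absolute constant fixed at the end of this subsection. The inequalities below hold for all sufficiently large $C_0$, with constants $C$ that do not depend on $C_0$.

Throughout this subsection $(G,T)$ is balanced, $T\ge1$, and $\sigma$ is a positive integer with

$$\sum_{p\in\mathcal P}\min\{1,\Lambda^4\mu(\sigma,p)\}<\sigma.\tag{7}$$

Let $\rho$ be clear for $\sigma$. Let $w$ be the number of zeros minus the number of poles of $G$ in $|z|<\rho$, the origin included, and put

$$k=\max\{0,-1-w\}.$$

The aim is to count the zeros of $\varphi^{(k)}$ in $[1,\min\{2,T\}]$.

**Normalisation:** Call $p\in\mathcal P$ *slow* if $|p|\le\sigma\Lambda^{-4}$, *fast* if $|p|\ge\sigma\Lambda^4$, and *central* otherwise. By (7), there are fewer than $\sigma$ central points, and

$$\sum_{p\text{ slow}}|p|\le\sigma^2\Lambda^{-4},\qquad\sum_{p\text{ fast}}|p|^{-1}\le\Lambda^{-4}.\tag{8}$$

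Put $h_p(z)=1-p/z$ for $|p|<\rho$ and $h_p(z)=1-z/p$ for $|p|>\rho$. After multiplication by a real constant,

$$G(z)=(z/\rho)^wH(z),\qquad H=\prod_{\text{zeros }p\in\mathcal P}h_p\Big/\prod_{\text{poles }p\in\mathcal P}h_p.\tag{9}$$

Define

$$F(z)=(z/\rho)^kG(z)=(z/\rho)^{\max\{w,-1\}}H(z),\qquad f=\rho^{-k}\varphi^{(k)}.$$

Then $f(s)$ is the sum of all residues of $F(z)e^{sz}$. Let $g_R(s)$ be the sum of those in $|z|>R$. If $w\ge0$, then $F=G$ and $g_\rho=v_\rho$.

Appendix B gives three estimates for any product $P$ of factors $h_p$ over a sublist of $\mathcal P$. For all $z\ne0$,

$$|P(z)|\le\bigl(2/\mu(\rho,z)\bigr)^\sigma\exp\bigl(\Lambda^{-4}(\sigma^2/|z|+|z|)\bigr).\tag{10}$$

If $|z|$ is clear for some $X\ge\sigma\Lambda^{-4}$, then

$$|P(z)|\ge\exp\bigl(-C(\sigma+\Lambda^{-4}X)\bigr).\tag{11}$$

If the sublist contains only poles, and $z\in\partial\Sigma_{\zeta/2}$ with $|z|\ge\sigma$, then each factor has modulus at least $1/\Lambda$, and

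$$1/|P(z)|\le\Lambda^\sigma\exp\bigl(\Lambda^{-3}(\sigma+|z|)\bigr).\tag{12}$$

In particular, (10) and (11) give

$$e^{-C\sigma}\le|F(z)|\le e^{C\sigma}\qquad(|z|=\rho).\tag{13}$$

**Decay of the fast part:** Let $\Omega$ be clear for $\sigma\Lambda^3$, and put $D=\sigma+\max\{w,0\}$. Let $\Gamma_R$ be the boundary of $\Sigma_{\zeta/2}\cap\{|z|\ge R\}$. For $R\in\{\rho,\Omega\}$, estimates (10)–(12) show that

$$|F(z)|\le\Lambda^{2\sigma}(|z|/\rho)^De^{|z|/\Lambda}\qquad(z\in\Gamma_R).$$

Consider the half-strip $S=\{\operatorname{Re}s\ge1/2,\ |\operatorname{Im}s|\le\zeta/8\}$. For $z\in\Sigma_{\zeta/2}$ with $|z|\ge1$,

$$\sup_{s\in S}|e^{sz}|\le e^{-4|z|/\Lambda},\qquad\int_1^\infty|e^{sz}|\,ds\le\Lambda e^{-4|z|/\Lambda}.$$

By the residue theorem, $g_R(s)=\frac1{2\pi\mathrm i}\int_{\Gamma_R}F(z)e^{sz}dz$ on $S$. Using $|z|^De^{-|z|/\Lambda}\le(\Lambda D)^D$ and $\int_{\Gamma_R}e^{-2|z|/\Lambda}|dz|\le5\Lambda e^{-R/\Lambda}$ yields

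$$\sup_S|g_R|+\int_1^\infty|g_R|\le\Lambda^{5\sigma}(\Lambda D/\rho)^De^{-R/\Lambda}.\tag{14}$$

**Bounding the excess of zeros:** It is shown next that $D\le44\sigma$. Only $w\ge0$ needs attention. Put $y=D/\sigma$, and let $\xi$ be clear for $\Lambda^2D$. Apply (11) to the numerator of $H$ and (10) to its denominator. Since $\Lambda^2D<\xi<2\Lambda^2D$,

$$|G(\xi)|\ge(\xi/\rho)^{D-2\sigma}e^{-CD}\ge\frac{\Lambda^D(\Lambda D/\rho)^De^{-CD}}{(2\Lambda^2y)^{2\sigma}}.$$

On the other hand, (6) with $t=1$, together with (13) and (14), gives

$$|G(\xi)|\le\Lambda^{6\sigma}(\Lambda D/\rho)^D.$$

Hence $(\Lambda e^{-C})^y\le4\Lambda^{10}y^2$. For large $C_0$ one has $e^C\le\Lambda^{1/2}$ and $4y^2\le\Lambda^{1+y/4}$, so $y\le44$.

The residues in $|z|<\rho$ are bounded by integrating over the circle and using (13). Together with (14) and $\Omega>\sigma\Lambda^3$, this gives

$$\sup_{s\in S,\ |s|\le3}|f(s)|\le\Lambda^{C\sigma},\qquad\sup_S|g_\Omega|+\int_1^\infty|g_\Omega|\le e^{-\sigma\Lambda}.\tag{15}$$

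**The case $\sigma=1$:** There are no central points, so $g_\rho=g_\Omega$. By (8), $|H-1|\le C\Lambda^{-4}$ for $1\le|z|\le4$.

If $w\ge0$, the choice $h=(z/\rho)^w$ in (5) gives $d_\rho(G)\le C\Lambda^{-4}$. Then (6) and (15) imply

$$|G(2\rho)|\le C\Lambda^{-4}+2Me^{-\Lambda}<1/2,$$

whereas $|G(2\rho)|=2^w|H(2\rho)|\ge1/2$. Therefore $w\le-1$ and $F=\rho H/z$. Integration over $|z|=\rho$ now gives

$$|f(s)-\rho|\le C\Lambda^{-4}+e^{-\Lambda}<1\qquad(1\le s\le2).$$

Thus $f$ has no zero in $[1,2]$.

**General case:** Fix $s_0\in[1,\min\{2,T\}]$, and suppose that $f$ has $Z$ zeros in $|s-s_0|\le\zeta/32$. Divide out these zeros and apply the maximum principle on $|s-s_0|\le\zeta/8$. By (15),

$$|f(s)|\le\Lambda^{C\sigma}(2/3)^Z\qquad(|s-s_0|\le\zeta/32).\tag{16}$$

Let $K$ be a positive integer, and assume that the right-hand side of (16) is at most $\Lambda^{-3K\sigma}$. This will be contradicted for a sufficiently large absolute $K$. The constants $C$ below do not depend on $K$, and $C_0$ is taken so large that $K+1\le\Lambda$ and $e^{-\Lambda}\le\Lambda^{-3K}$.

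The function $f_1=f-g_\Omega$ is bounded by $2\Lambda^{-3K\sigma}$ on $|s-s_0|\le1/\Lambda$. For $0\le j\le(K+1)\sigma$ one has $j!\le(\Lambda\sigma)^j$, so Cauchy's estimates give

$$|f_1^{(j)}(s_0)|\le2\sigma^j\Lambda^{(2-K)\sigma}.\tag{17}$$

Let $F_1$ be the sum of the principal parts of $e^{s_0z}F(z)$ at its poles in $|z|<\Omega$. Then $e^{s_0z}F-F_1$ is holomorphic on $|z|\le\Omega$, and near infinity

$$F_1(z)=\sum_{j\ge0}f_1^{(j)}(s_0)z^{-j-1}.$$

Let $Q(z)=\prod(z-p)/\sigma$, the product being taken over the central poles with $|p|<\Omega$. Its degree is less than $\sigma$. As a polynomial in $z/\sigma$, its coefficients have absolute sum at most $\Lambda^{4\sigma}$. All poles of $QF_1$ lie in $|z|\le\sigma\Lambda^{-4}$. Outside this disc,

$$Q(z)F_1(z)=\sum_{j>-\sigma}\gamma_j(\sigma/z)^j.$$

The coefficients are estimated in two ways.

- For $j\le K\sigma$, multiplying the two expansions and using (17) gives $|\gamma_j|\le2\Lambda^{(6-K)\sigma}$.
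- For $j>K\sigma$, let $r$ be clear for $\sigma/(2\Lambda)$. Then
$$\gamma_j=\frac1{2\pi\mathrm i}\oint_{|z|=r}Q(z)e^{s_0z}F(z)\,(z/\sigma)^j\,\frac{dz}z.$$
On this circle, (10) and (11) give $|F|\le\Lambda^{C\sigma}$. Since $r<\sigma/\Lambda$, it follows that $|\gamma_j|\le\Lambda^{C\sigma-j}$.

Summation shows that $|QF_1|\le\Lambda^{(C-K)\sigma}$ for $\sigma\le|z|\le\Omega$.

For $|z|\ge\rho$, each factor of $Q$ satisfies $|z-p|/\sigma\ge|h_p(z)|$. Hence $|Q|\ge\Lambda^{-C\sigma}$ on the circles $|z|=\rho$ and $|z|=\Omega$, by (11). The same holds on the two segments of $\partial\Sigma_{\zeta/2}$ between them, where each factor is at least $1/\Lambda$. On these circles and segments, therefore,

$$|F_1|\le\Lambda^{(C-K)\sigma}.\tag{18}$$

Two consequences follow. First, $F-e^{-s_0z}F_1$ is an admissible function $h$ in (5). Second, $g_\rho(s)-g_\Omega(s)$ is the integral of $F_1(z)e^{(s-s_0)z}/(2\pi\mathrm i)$ over the boundary of $\Sigma_{\zeta/2}\cap\{\rho\le|z|\le\Omega\}$. This contour has length at most $C\sigma\Lambda^3$, and $\operatorname{Re}z\le-\zeta\rho/2$ on it. With (15) and (18),

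$$d_\rho(F)+\int_{s_0}^\infty|g_\rho|\le\Lambda^{(C-K)\sigma}.\tag{19}$$

If $w\le-1$, then $F$ has winding number $-1$ on $|z|=\rho$, which no holomorphic $h$ can have. Rouché's theorem and (13) give $d_\rho(F)\ge e^{-C\sigma}$. For large $K$ this contradicts (19).

If $w\ge0$, let $\xi$ be clear for $4\sigma$. Then $|G(\xi)|\ge e^{-C\sigma}$ by (9)–(11). However, (6) with $t=s_0$ and (19) give $|G(\xi)|\le\Lambda^{(C-K)\sigma}$. For large $K$ this is again a contradiction.

Fix such a $K$, and then fix $C_0$. The right-hand side of (16) must exceed $\Lambda^{-3K\sigma}$, so $Z\le C\sigma\log\Lambda$. At most $C/\zeta$ of the discs in (16) cover $[1,\min\{2,T\}]$. This proves the following.

**Lemma 2.** *Let $(G,T)$ be balanced with $T\ge1$, let (7) hold, and define $\rho,w,k$ as above.*

*(a) If $\sigma=1$, then $w\le-1$ and $\varphi^{(k)}$ has no zero in $[1,2]$.*

*(b) In every case, $\varphi^{(k)}$ has at most $C\sigma\zeta^{-1}\log\Lambda$ zeros in $[1,\min\{2,T\}]$.*

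### C. Assembling the time scales

Return to the original time unit. For $i\in\mathbb Z$, choose a radius $\rho_i$ that is clear for $2^{-i}$, and put

$$E_i=\sum_{p\in\mathcal P}\min\{1,\Lambda^4\mu(2^{-i},p)\}.$$

Each point $p$ contributes $1$ for at most $8\log_2\Lambda+1$ values of $i$. Its other contributions form two geometric tails. Thus

$$\sum_{i\in\mathbb Z}E_i\le2n(8\log_2\Lambda+5).\tag{20}$$

Finitely many consecutive nonempty intervals $I_l=[2^l,2^{l+1})\cap(0,T]$, with $l_0\le l\le l_1$, cover the zeros of $\varphi$ in $(0,T]$. Define

$$i(l)=\max\{i\le l:E_i<2^{l-i}\},\qquad\sigma_l=2^{l-i(l)}.$$

The maximum exists because $E_i\le2n$, and $i(l)$ is nondecreasing in $l$. After the time unit is changed to $2^l$, condition (7) holds with $\sigma=\sigma_l$, and $2^l\rho_{i(l)}$ is clear for $\sigma_l$. Let $k_l$ be the resulting order of differentiation in Lemma 2.

**Total number of local zeros:** If $\sigma_l>1$, maximality of $i(l)$ gives $\sigma_l\le2E_{i(l)+1}$. For a fixed value of $i(l)$, the numbers $\sigma_l$ are distinct powers of two. Hence

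$$\sum_{l:\ \sigma_l>1}\sigma_l\le4\sum_iE_i\le Cn\log\Lambda.\tag{21}$$

**Total cost of differentiation:** Let $e\le n-1$ be the number of zeros of $G$ in $|z|<\rho_{i(l_0)}$. Then $k_{l_0}\le n-1-e$. The discs $|z|<\rho_{i(l)}$ shrink as $l$ increases, and each unit increase of $k_l$ requires a zero to leave the disc. Therefore

$$k_{l_0}+\sum_{l=l_0}^{l_1-1}\max\{0,k_{l+1}-k_l\}\le n-1.\tag{22}$$

For $j\ge1$, let $J_j$ be the union of the $I_l$ with $k_l\ge j$, and let $c_j$ be its number of connected components. The left-hand side of (22) equals $\sum_jc_j$. By Rolle's theorem, the number of zeros of $\varphi^{(j-1)}$ in $J_j$ exceeds that of $\varphi^{(j)}$ by at most $c_j$. Applying this for $j=1,2,\dots$ gives

$$N\le n-1+\sum_l\#\{\text{zeros of }\varphi^{(k_l)}\text{ in }I_l\}.$$

The intervals with $\sigma_l=1$ contribute nothing, by Lemma 2(a). The others contribute at most $Cn\zeta^{-1}\log^2\Lambda$ in total, by Lemma 2(b) and (21). Since $\log\Lambda\le C\log(2M/\zeta)$, the main result follows.

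**Theorem 1.** *There is an absolute constant $C$ with the following property. Let (1) be controllable with spectrum in $\Sigma_\zeta$, where $0<\zeta\le1$, and let $M\ge1$. The time-optimal control from any state in $\mathcal R_M$ to any rest state satisfies*

$$N\le C\,\frac n\zeta\,\log^2\frac{2M}\zeta.$$

### D. Analysis of critical damping

Fix $n$ and $M$. Suppose there is a sequence of balanced pairs with $\zeta\to1$, each having $n$ zeros $0<s_1\le\dots\le s_n\le T$ of $\varphi$. This will lead to a contradiction. The index of the sequence is suppressed, and all estimates from Section IV-B are applied with the fixed sector $\Sigma_{1/2}$.

Pass to a subsequence along which the numbers of zeros and of poles of $G$ are constant. Arrange also that all ratios $s_j/s_{j'}$, and all products $s_jp$ with $p$ a zero or pole, converge on the Riemann sphere. Group the $s_j$ into classes whose mutual ratios have finite nonzero limits. The class containing $s_n$ is called the last class.

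**The limit on one time scale:** Fix a class, and choose the time unit so that one of its members equals $1$. Normalise $G$ as

$$G(z)=\prod_{p\text{ bounded}}(z-p)^{\pm1}\prod_{p\to\infty}(1-z/p)^{\pm1},$$

with exponent $+1$ for zeros and $-1$ for poles, including those at the origin. The first product tends to $G_*=P_*/Q_*$, where $P_*$ and $Q_*$ are monic and all roots of $Q_*$ are real. Let $e,d$ be the degrees of $P_*,Q_*$, and let $e_0,d_0$ be the multiplicities of their roots at $0$.

Change the time unit by a sufficiently small fixed factor. Far enough along the sequence, (7) then holds with $\sigma=1$ and $w=e-d$. Lemma 2(a) gives $e<d$.

If the class is not the last, then $T\to\infty$. The same argument with a sufficiently large fixed factor is then available, and it gives $e_0<d_0$.

Thus $G_*$ is strictly proper and has an inverse Laplace transform $\varphi_*\not\equiv0$. The contribution of the bounded poles to $\varphi$ converges to $\varphi_*$ locally uniformly, as is seen by integrating over a fixed large circle. The contribution of the other poles, if there are any, is an integral over $\Gamma_R$ with $R=\frac12\min_{p\to\infty}|p|$. On this contour, $|G(z)|$ is at most $|z|^n$ times a constant depending only on $n$. Since $R\to\infty$, this contribution tends to zero locally uniformly in $|\operatorname{Im}s|<\operatorname{Re}s/4$.

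By Hurwitz's theorem, the class has at most as many members as $\varphi_*$ has positive zeros.

**Counting:** Suppose $G_*$ is written with numerator degree $e'$ and a real-rooted denominator of degree $d'$. Then $\varphi_*$ has at most $d'-1$ real zeros, of which $d'-e'-1$ lie at $s=0$. It therefore has at most $e'$ positive zeros.

For the last class, take $e'=e$. This counts the zeros $p$ of $G$ for which $s_np$ stays bounded. For any other class, cancel $z^{e_0}$ and take $e'=e-e_0$. This counts the zeros $p$ for which $s_jp$ has a finite nonzero limit, with $s_j$ in that class.

These sets of zeros are disjoint for different classes. Since $G$ has at most $n-1$ zeros, the classes have at most $n-1$ members in total. This is the required contradiction, and it proves the following.

**Theorem 2.** *For every $n$ and $M\ge1$ there is $\zeta_c(n,M)<1$ with the following property. If (1) is controllable with spectrum in $\Sigma_\zeta$ and $\zeta\ge\zeta_c(n,M)$, then the time-optimal control from any state in $\mathcal R_M$ to any rest state has at most $n-1$ switchings.*

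The abbreviation $\zeta_c(n)=\zeta_c(n,1)$ is used elsewhere in the paper.

### E. Discussion of sharpness

Let $n=2m$ and $0<\zeta<1$, and put $\omega=\sqrt{1-\zeta^2}$. Take a controllable pair $(A,b)$ with characteristic polynomial $(z^2+2\zeta z+1)^m$, and set $T_0=(m-1/3)/\zeta$.

The median of the gamma distribution with shape $m$ and scale $1$ exceeds $m-1/3$ [14]. Thus $s^{m-1}e^{-\zeta s}$ has a larger integral over $(T_0,\infty)$ than over $(0,T_0)$. Averaging over the phase $\beta$ shows that some function

$$\psi(s)=s^{m-1}e^{-\zeta s}\cos(\omega s+\beta)$$

and some finite $T_1>T_0$ satisfy $\int_{T_0}^{T_1}|\psi|>\int_0^{T_0}|\psi|$. By controllability, $\psi(s)=c_0^\top e^{As}b$ for some $c_0$. The state

$$x_0=\int_0^{T_1-T_0}e^{As}b\,\operatorname{sgn}\psi(T_0+s)\,ds$$

belongs to $\mathcal R_1$. Every admissible trajectory starting at $x_0$ satisfies

$$c_0^\top x(T_0)\ge\int_{T_0}^{T_1}|\psi|-\int_0^{T_0}|\psi|>0.$$

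A trajectory that reached the origin earlier could stay there, so the minimum time exceeds $T_0$.

The switching function has the form $\varphi(s)=e^{-\zeta s}\operatorname{Re}\bigl(P(s)e^{\mathrm i\omega s}\bigr)$ with a nonzero complex polynomial $P$ of degree less than $m$. Write $P=P_1P_2$, where the real polynomial $P_1$ of degree $j$ contains all real roots. The argument of $P_2$ varies by at most $\pi(m-1-j)$ along the real axis. Hence $\operatorname{Re}(P_2e^{\mathrm i\omega s})$ changes sign at least $\omega T_0/\pi-m+j$ times in $(0,T_0)$. Multiplication by $P_1$ removes at most $j$ of these sign changes, so $N\ge\omega T_0/\pi-m$.

For odd $n$, append the integrator $\dot x_n=u$ with initial value $-\int_0^Tu$, where $u$ is the optimal control just considered. The extended system is controllable, its initial state is reachable from rest, and the same control is optimal. This proves the following.

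**Theorem 3.** *Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $0<\zeta<1$. There are a controllable system (1) with spectrum in $\Sigma_\zeta$ and a state in $\mathcal R_1$ whose time-optimal control to the origin satisfies*

$$N\ge\frac{(m-1/3)\sqrt{1-\zeta^2}}{\pi\zeta}-m.$$

*For $\zeta\le1/10$, the right-hand side is at least $n/(30\zeta)$.*

The dependence on $M$ in Theorem 1 cannot be dropped either. For $m=1$, the same construction with the initial state $Mx_0$ works for every $T_0<\zeta^{-1}\log(1+M)$.

## V. Jerk segments for several modes

Let $\alpha$ be the slider acceleration. The model of [2], extended to $m$ modes, reads

$$\dot\alpha=j_{\max}u,\qquad\ddot\eta_j+2\zeta_j\omega_j\dot\eta_j+\omega_j^2\eta_j=-\kappa_j\alpha,\qquad j=1,\dots,m.\tag{23}$$

Assume that $j_{\max}>0$, $\omega_j>0$, $0\le\zeta_j<1$ and $\kappa_j\ne0$, and that the $m$ pairs of poles are distinct. The system is then controllable and has order $2m+1$. A *jerk segment* is the time-optimal transfer from the rest state with $\alpha=0$ to the rest state with $\alpha=a_{\max}>0$. As in [2], only the jerk is constrained during the transfer.

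Put $U(z)=\int_0^Tu(t)e^{-zt}dt$. The terminal conditions are equivalent to

$$U(0)=a_{\max}/j_{\max},\qquad U(p)=0\ \text{ at each of the }2m\text{ nonreal poles }p.\tag{24}$$

Suppose that the optimal control had $U(\xi)=0$ for some real $\xi\ne0$. Define

$$\hat u(t)=-\xi\int_0^te^{\xi(t-t')}u(t')\,dt'=\xi\int_t^Te^{\xi(t-t')}u(t')\,dt'.$$

The first expression shows $|\hat u|\le1$ if $\xi<0$, and the second shows it if $\xi>0$. Moreover, $\hat u(0)=\hat u(T)=0$ and $\hat u'=\xi(\hat u-u)$. The transform of $\hat u$ is therefore $U(z)/(1-z/\xi)$, which also satisfies (24). So $\hat u$ is a time-optimal control that is not bang-bang, contradicting (3).

It follows that $U$ is positive on the whole real axis. Since

$$\lim_{\xi\to+\infty}\xi\,U(\xi)=u(0^+),\qquad\lim_{\xi\to-\infty}|\xi|e^{\xi T}U(\xi)=u(T^-),$$

both boundary values equal $+1$. The number $n_{\mathrm{el}}$ of sections with negative jerk is thus $N/2$. Combining this with Theorems 1 and 2 for $M=1$ gives the following.

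**Theorem 4.** *Under the assumptions stated after (23), every jerk segment begins and ends with positive jerk. If $\zeta=\min_j\zeta_j>0$, then*

$$n_{\mathrm{el}}\le C\,\frac m\zeta\,\log^2\frac2\zeta$$

*for all frequencies and all values of $a_{\max}$ and $j_{\max}$. If $\zeta\ge\zeta_c(2m+1)$, then $n_{\mathrm{el}}\le m$.*

## VI. Discussion

### A. Comparison to other bounds

For one mode with damped angular frequency $\omega_{\mathrm d}$, the bound stated in [2] is $n_{\mathrm{el}}\le\lceil a_{\max}\omega_{\mathrm d}/(2\pi j_{\max})\rceil$. It is the better bound for short segments, and it needs no damping. Theorem 4 removes the dependence on the frequencies and on the acceleration step, and it covers any number of modes.

The linear growth established in [8], [9] concerns switching functions that are not required to produce a transfer from rest. Theorem 1 shows that, for a damped system, an extremal with too many switchings cannot lead from $\mathcal R_1$ to a rest state.

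### B. Applicability to other systems

Theorems 1 and 2 depend only on the poles. They also cover force-limited or jerk-limited point-to-point motions, where the model has two or three integrators, provided there are no state constraints. They apply to models with real actuator poles, and to models in which damped poles are repeated to gain robustness. Since $\mathcal R_1$ is invariant under admissible inputs, the bounds remain valid after any number of changes of target during a motion.

### C. Limitations of the approach

The constant $C$ produced by the proof is large, and the argument for $\zeta_c(n,M)$ gives no numerical value. Only one input is treated, and velocity or acceleration limits are not included. The examples of Theorem 3 use repeated poles and start from a moving state. They do not show that the dependence on $\zeta$ is sharp within the smaller class of rest-to-rest motions.

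## VII. Conclusion and outlook

For damped single-input systems without state constraints, the number of switchings from a state reachable from rest to a rest state is controlled by the order and the damping ratio alone. For $n\ge2$ and $\zeta\le1/10$, its worst case lies between constant multiples of $n/\zeta$ and $(n/\zeta)\log^2(2/\zeta)$. For sufficiently strong damping, depending on the order, Feldbaum's bound holds despite the complex poles.

It remains open whether the logarithmic factor can be removed, and whether $\zeta_c(n)$ can be chosen independently of $n$. A further task is to turn the bound into a multi-mode algorithm with a fixed number of steps.

## Appendix A: Existence of clear radii

If $\mu(X,p)\le1/4$, then $\mu(r,p)\le2\mu(X,p)\le1/2$ for $X<r<2X$. In this case $-\log(1-\mu(r,p))\le4\mu(X,p)$. If $\mu(X,p)>1/4$, the mean of $-\log(1-\mu(r,p))$ over $(X,2X)$ is bounded by an absolute constant, because the singularity is logarithmic. In both cases,

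$$\frac1X\int_X^{2X}-\log\bigl(1-\mu(r,p)\bigr)\,dr\le C\mu(X,p).$$

Summing over $p$ and choosing $r$ where the sum does not exceed its mean gives (4).

## Appendix B: Estimates for the products

**Estimate (10):** Every factor satisfies $|h_p(z)|\le2/\mu(\rho,z)$, which is used for the fewer than $\sigma$ central points. A slow point satisfies $|h_p(z)|\le e^{|p|/|z|}$, and a fast point satisfies $|h_p(z)|\le e^{|z|/|p|}$. Now apply (8).

**Estimate (11):** Every factor satisfies $|h_p(z)|\ge1-\mu(|z|,p)$. For $X\ge\sigma\Lambda^{-4}$, (8) gives

$$\sum_{p\in\mathcal P}\mu(X,p)\le2\sigma+\Lambda^{-4}X.$$

Now apply (4).

**Estimate (12):** Let $z\in\partial\Sigma_{\zeta/2}$ and $p\in\Sigma_\zeta$. If $|p|\ge3|z|/4$, use $|z-p|\ge\operatorname{Re}(z-p)\ge\zeta|p|-\zeta|z|/2$. Otherwise use $|z-p|\ge|z|/4$. In both cases,

$$|z-p|\ge\tfrac\zeta4\max\{|z|,|p|\},$$

so $|h_p(z)|\ge1/\Lambda$. This handles the central poles. For the others, write $h_p=1-y$ and use

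$$\frac1{|1-y|}\le1+\frac{|y|}{|1-y|}\le e^{\Lambda|y|}$$

together with (8).
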